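# The Self-Adaptive Inertial Method without a Common Solution: A Product Principle for Split Feasibility with Two Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial viscosity method of Wang, Xu, Yao and Jiang averages a self-adaptive gradient step for $Ax\in Q$ with a mapping $S$. We ask what it computes when the two problems have no common solution. We assume that there is no outer projection, that $S$ projects onto a closed convex set $D$, that the step parameter $\rho$ and the weight $\delta$ are constant, that $A$ is surjective with condition number at most $k$, and that $AD-Q$ is closed. Put $\omega=(1-\delta)\rho/(2\delta)$. The rest points are the critical points of $\operatorname{dist}(x,D)^\omega\operatorname{dist}(Ax,Q)$ at which this product is positive. Their residuals are unique for all such data if and only if $(k+1/k)^2\le4(2+\omega)(2+1/\omega)$. In that case they are exactly the least-squares compromises that *maximize* the product. The method converges strongly to such a maximizer under an explicit condition, which holds for every $k$ once $\rho$ is small enough. If the relaxation weights tend to $\beta$ and $(1-\beta)\delta\ge2/3$, we find the exact threshold for $\rho$, apart from its boundary value. For general weights, a gap remains between our conditions for convergence and divergence.

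**Keywords:** split feasibility problem; inconsistent problem; self-adaptive step size; inertial method; Nash product

**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The problem is to find a point of
$$\mathrm{SFP}(C,Q)=\{x\in C:Ax\in Q\}.$$

Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$, with a step below $2/\|A\|^2$. López et al. [3] avoided the operator norm by using a step of Polyak type [4]:
$$\tau(x)=\frac{\rho f(x)}{\|\nabla f(x)\|^2},\qquad 0<\rho<4.\tag{1}$$
When $\nabla f(x)=0$, we put $\tau(x)=0$ and continue the iteration.

In 2019, Qin and Wang [5] averaged the gradient step with a nonexpansive mapping $S$. In 2020, Kraikaew and Saejung [6] relaxed their parameter conditions. In 2022, Wang, Xu, Yao and Jiang [7] added the step (1) and an inertial term. With constant $\rho$ and $\delta\in(0,1)$, their method is
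$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta)(w_n-\tau(w_n)\nabla f(w_n))+\delta Sw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n.\end{cases}\tag{2}$$
Here $g$ is a $\kappa$-contraction, $\mu\ge0$, and $\mu_n=\min\{\mu,\epsilon_n/\|q_n-q_{n-1}\|\}$, with $\mu_n=\mu$ if $q_n=q_{n-1}$. The numbers $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n,\epsilon_n\ge0$ satisfy:

- $(C_1)$ $\alpha_n+\beta_n+\gamma_n=1$ and $\limsup\beta_n<1$;
- $(C_2)$ $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $(C_3)$ $\epsilon_n/\alpha_n\to0$.

They obtained strong convergence for quasi-nonexpansive $S$ with $I-S$ demiclosed at zero, provided that $\mathrm{Fix}(S)\cap\mathrm{SFP}(C,Q)\ne\emptyset$. Berinde [8] treated demicontractive mappings under the same proviso.

This proviso is rarely verifiable in advance, and noise can destroy it. What does (2) compute when it fails?

For projections combined with fixed weights, the classical answer is a weighted least-squares solution; see Combettes [9] and the survey [10]. With the step (1), the weight depends on the iterate, and that theory does not apply. Butnariu et al. [11] observed that the closely related simultaneous subgradient projection method had been analyzed only for consistent problems, and they proposed a different relaxation rule. Bauschke et al. [12] studied individual subgradient projectors. Orvieto et al. [13] showed that stochastic Polyak steps can be biased when the objectives have no common minimizer. Orabona and D'Orazio [14] found instability and cycles when the optimal value is underestimated. We know of no earlier description of the limit of (2), or convergence theorem for it, in the inconsistent case.

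In this paper we take $C=H_1$ and $S=P_D$, with $A$ surjective and $AD-Q$ closed. We show that the rest points are governed by a product of the two errors, and we determine exactly when their residuals are unique. We then prove strong convergence for every finite condition number and suitably small $\rho$, although the iteration map need not be nonexpansive. Example 3 shows that this conclusion fails once a third set $C$ is allowed.

Products of this kind occur in Regińska's rule for Tikhonov regularization [15] and in the competitive division of undesirable goods [16]. There, too, the relevant points are critical points on an efficient frontier.

## 2. Preliminaries

We fix $k\ge1$ and call $(H_1,H_2,A,D,Q)$ *data* if the following assumptions hold:

- $(A_1)$ $D\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex;
- $(A_2)$ $s_0^2I\le AA^*\le k^2s_0^2I$ for some $s_0>0$;
- $(A_3)$ $AD-Q$ is closed and does not contain $0$.

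The set $AD-Q$ is closed if, for example, $D$ is bounded. Except in Example 3, we take $C=H_1$ and $S=P_D$.

Multiplying $A$ and $Q$ by the same positive number does not change (2). We therefore assume that $M=AA^*$ satisfies $I\le M\le k^2I$. For $y\ne0$, put
$$a(y)=\frac{\|A^*y\|^2}{\|y\|^2}\in[1,k^2],\qquad Ny=a(y)y,$$
and let $N0=0$. The map $N$ is a homeomorphism of $H_2$, with inverse $y\mapsto y/a(y)$. Define
$$v(x)=(I-P_D)x,\qquad r(x)=(I-P_Q)Ax,\qquad u(x)=N^{-1}r(x),$$
$$c=\tfrac12(1-\delta)\rho,\qquad\omega=c/\delta,\qquad F(x)=\delta v(x)+cA^*u(x).$$

We call $v(x)$ and $r(x)$ the *residuals*. Since $\tau\nabla f=\frac\rho2A^*u$, the middle line of (2) is $y_n=w_n-F(w_n)$. The set of *rest points* is $Z=F^{-1}(0)$. As $F$ is continuous and $\liminf\gamma_n>0$, every strong limit of (2) lies in $Z$.

**Lemma 1** ([17]). *Let $K$ be a nonempty closed convex subset of a Hilbert space.*

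1. *A point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$. The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ is $I-P_K$.*
2. *If $x_j\rightharpoonup x$ and $(I-P_K)x_j\to y$, then $(I-P_K)x=y$.*

**Lemma 2** ([18]). *Suppose that $s_n\ge0$ and*
$$s_{n+1}\le(1-\Gamma_n)s_n+\Gamma_nb_n,\qquad s_{n+1}\le s_n-\Psi_n+\Phi_n,$$
*where $\Gamma_n\in(0,1)$, $\sum\Gamma_n=\infty$, $\Psi_n\ge0$ and $\Phi_n\to0$. If $\limsup b_{n_j}\le0$ whenever $\Psi_{n_j}\to0$, then $s_n\to0$.*

Next, let $\nu_1,\nu_2\in H_2$ be unit vectors, and put
$$a_i=a(\nu_i),\qquad s=\langle\nu_1,\nu_2\rangle,\qquad m=\langle M\nu_1,\nu_2\rangle,\qquad W=1-s^2.$$
The compression of $M$ to their span has eigenvalues $1\le\lambda_1\le\lambda_2\le k^2$. Write $\nu_i=(x_i,y_i)$ in an orthonormal eigenbasis. For parallel vectors, take $\lambda_1=\lambda_2=a_1$ and $\nu_i=(\pm1,0)$. Set
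$$X=x_1x_2,\quad Y=y_1y_2,\quad\Sigma=\lambda_1+\lambda_2,\quad\Delta=\lambda_1\lambda_2,\quad\ell=\lambda_2-\lambda_1.$$
Then $s=X+Y$ and $m=\lambda_1X+\lambda_2Y$, so
$$J:=\ell^2XY=(m-\lambda_1s)(\lambda_2s-m)=\Sigma sm-m^2-\Delta s^2.$$

**Lemma 3.** *Let $\Theta(t)=(1+t)^2a_1a_2-(sa_1+tm)(sa_2+tm)$. Then*
$$\Theta(t)=W\big[(1+t)(m^2+t\Delta s^2)-tJ+(1+t)^2\Delta W\big],\tag{3}$$
$$(a_1-a_2)^2=W(4J+\ell^2W).\tag{4}$$

**Proof.** In coordinates, $W=(x_1y_2-x_2y_1)^2$ and
$$a_1a_2=m^2+\Delta W,\qquad a_1+a_2=2sm+\Sigma W.$$
These identities give (4). They also show that the coefficients of $1,t,t^2$ in $\Theta$ are $Wa_1a_2$, $W(a_1a_2+\Delta-J)$ and $W\Delta$. Hence
$$\Theta(t)=W[(1+t)(a_1a_2+t\Delta)-tJ].$$
Using $s^2+W=1$, we obtain (3). □

**Lemma 4.** *Let $p\in Z$ and $x\in H_1$. Put $\chi=v(x)-v(p)$, $u=u(x)$, $\bar u=u(p)$ and*
$$\sigma=\langle\bar u,Nu-N\bar u-A\chi\rangle.\tag{5}$$
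*Then $\sigma\ge0$ and*
$$\langle F(x),x-p\rangle\ge\delta\|\chi\|^2+c\langle u-\bar u,Nu-N\bar u\rangle+c\sigma.$$

**Proof.** Let $d=P_Dx-P_Dp$ and $q=P_QAx-P_QAp$. Then $x-p=\chi+d$ and $A(x-p)=Nu-N\bar u+q$. Since $F(x)=\delta\chi+cA^*(u-\bar u)$, we have
$$\begin{aligned}\langle F(x),x-p\rangle={}&\delta\|\chi\|^2+c\langle u-\bar u,Nu-N\bar u\rangle\\&+\delta\langle v(x),d\rangle+c\langle u,q\rangle-\delta\langle v(p),d\rangle-c\langle\bar u,q\rangle.\end{aligned}$$
Each of the last four terms, taken with its sign, is nonnegative by Lemma 1. Because $\delta v(p)=-cA^*\bar u$, the last two sum to $c\langle\bar u,Ad-q\rangle=c\sigma$. □

**Definition 1.** A pair $(\delta,c)\in(0,2)\times(0,\infty)$ is *admissible* if the numbers $\eta=c/(2-\delta)$ and $\Lambda=c/(c+\delta)$ satisfy
$$\eta k^2<1,\qquad\Lambda(k-1/k)^2<2(1-\eta)+2\sqrt{(1-\eta k^2)(1-\eta/k^2)}.\tag{6}$$

The admissible pairs form an open set. The next lemma is the main estimate. It is algebraic and applies to every admissible pair, whether or not that pair is the one used in $F$.

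**Lemma 5.** *Let $(\delta,c)$ be admissible. If $u,\bar u\in H_2$ and $\chi\in H_1$ give $\sigma\ge0$ in (5), then*
$$2\delta\|\chi\|^2+2c\langle u-\bar u,Nu-N\bar u\rangle+2c\sigma\ge\|\delta\chi+cA^*(u-\bar u)\|^2.\tag{7}$$

**Proof.** Put $\omega=c/\delta$ and $y=A^*(u-\bar u)$. For $t\ge0$, we have $\sigma\ge(1-t)\sigma$. Thus the left side of (7) minus the right side is at least
$$\delta(2-\delta)\|\chi\|^2-2c\langle\chi,\delta y+(1-t)A^*\bar u\rangle+2c\langle u-t\bar u,Nu-N\bar u\rangle-c^2\|y\|^2.$$
The minimum of this expression over $\chi\in H_1$ is $2c\Omega$, where
$$\Omega=\langle u-t\bar u,Nu-N\bar u\rangle-\eta\big\|A^*\big(u-\tfrac{1+t}2\bar u\big)\big\|^2-\tfrac\omega4(1-t)^2\|A^*\bar u\|^2.$$

Write $u=z_1\nu_1$ and $\bar u=z_2\nu_2$, with $z_i\ge0$ and unit vectors $\nu_i$. Set
$$B_i=sa_i-\eta m,\qquad h(t)=4t-\eta(1+t)^2-\omega(1-t)^2.$$
Then
$$\Omega=(1-\eta)a_1z_1^2-(B_2+tB_1)z_1z_2+\tfrac14a_2h(t)z_2^2.$$
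It is therefore enough to find a real $t$ such that
$$(B_2+tB_1)^2\le(1-\eta)a_1a_2h(t).\tag{8}$$
Any such $t$ is positive, because $h<0$ on $(-\infty,0]$.

For $t>0$, the expression $B_2+tB_1$ is a linear combination of $X$ and $Y$ with coefficients $a_2+ta_1-\eta(1+t)\lambda_i$. These are positive since $\eta k^2<1$. Replacing the coordinates of $\nu_1,\nu_2$ by their absolute values preserves $a_1,a_2$ and cannot decrease the left side of (8). Hence we may assume that $X,Y\ge0$.

The right side of (8) minus the left side is a quadratic in $t$ with negative leading coefficient. Its discriminant is
$$4(1-\eta)a_1a_2\big[4(1+\omega)\Theta(-\eta)-(\eta+\omega)s^2(a_1-a_2)^2\big].$$
We show that this is nonnegative. Put $b=1-\eta$ and $\vartheta=(\eta+\omega)/(1+\omega)=\eta+b\Lambda$. By (3) and (4),
$$\Theta(-\eta)-\tfrac\vartheta4s^2(a_1-a_2)^2=W(bR_1+WR_2),$$
where
$$R_1=m^2-\eta\Delta s^2-\Lambda J,\qquad R_2=b^2\Delta-\vartheta(\tfrac14s^2\ell^2-J).$$

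Let $\varrho=\ell^2/\Delta\le(k-1/k)^2$. Since
$$b^2-\eta(k-1/k)^2=(1-\eta k^2)(1-\eta/k^2),$$
the number $e=\sqrt{b^2-\eta\varrho}$ is real, and (6) gives $\Lambda\varrho\le2(b+e)$. By the arithmetic–geometric mean inequality,
$$\begin{aligned}R_1&=\lambda_1(\lambda_1-\eta\lambda_2)X^2+\lambda_2(\lambda_2-\eta\lambda_1)Y^2+\Delta(2b-\Lambda\varrho)XY\\&\ge\Delta(2e+2b-\Lambda\varrho)XY\ge0.\end{aligned}\tag{9}$$
Finally,
$$\vartheta\varrho\le b^2-e^2+2b(b+e)=4b^2-(b-e)^2.$$
Since $J\ge0$ and $s^2\le1$, it follows that $R_2\ge\Delta(b^2-\vartheta\varrho/4)\ge0$. Thus (8) has a solution. □

## 3. Main Results

For $t>0$, define
$$E_t(x)=\|v(x)\|^2+t\|r(x)\|^2,\qquad\mathcal L=\bigcup_{t>0}\operatorname{argmin}E_t.$$
We call the points of $\mathcal L$ *least-squares compromises*. A fixed step $\tau$ in (2) would give the rest set $\operatorname{argmin}E_t$ with $t=(1-\delta)\tau/\delta$. For the self-adaptive step, the relevant function is
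$$\Pi(x)=\operatorname{dist}(x,D)^\omega\operatorname{dist}(Ax,Q).$$

**Theorem 1.** *Assume $(A_1)$–$(A_3)$.*

1. *$Z=\{x:\Pi(x)>0,\ \nabla\Pi(x)=0\}$, and $Z\subset\mathcal L$.*
2. *$\Pi$ attains its maximum over $\mathcal L$, and every maximizer belongs to $Z$. In particular, $Z\ne\emptyset$.*

**Proof.** At a rest point, $v=-\omega A^*u$. If either residual vanished, both would vanish, contrary to $(A_3)$. Hence $\Pi>0$ on $Z$.

Let $\iota(y)=y/\|y\|^2$ for $y\neq0$. Wherever $\Pi>0$,
$$\nabla\log\|v\|=\iota(v),\qquad\nabla\log\|r\|=\iota(A^*u).$$
This is the logarithmic form of the Polyak step; compare [12, Fact 2.1]. Applying $\iota$ shows that $v=-\omega A^*u$ is equivalent to $\omega\iota(v)+\iota(A^*u)=0$, that is, to $\nabla\log\Pi=0$.

The function $E_t$ is convex, and its minimizers are characterized by $v+tA^*r=0$. Thus a rest point minimizes $E_t$ for $t=\omega/a(r)$. This proves part 1.

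For part 2, let $z(t)$ minimize $\langle(M+t^{-1}I)^{-1}z,z\rangle$ over the closed convex set $AD-Q$. Put $y(t)=(M+t^{-1}I)^{-1}z(t)\ne0$. The point $z(t)$ is characterized by
$$\langle y(t),z-z(t)\rangle\ge0\qquad(z\in AD-Q).\tag{10}$$
Write $z(t)=Ad-q$ with $d\in D$ and $q\in Q$. By (10) and Lemma 1, the point $x=d-A^*y(t)$ satisfies
$$v(x)=-A^*y(t),\qquad r(x)=y(t)/t.\tag{11}$$
It therefore minimizes $E_t$. Conversely, if $x$ minimizes $E_t$, then $AP_Dx-P_QAx=(M+t^{-1}I)\,tr(x)$ satisfies the characterization (10). Hence every minimizer satisfies (11). These minimizers are rest points exactly when $t\,a(y(t))=\omega$.

Adding (10) for $t$ and $t'$ gives
$$\|y(t)-y(t')\|\le|1/t-1/t'|\,\|y(t')\|.$$
Thus $\varphi(t)=\|A^*y(t)\|^2$ and $\psi(t)=\|y(t)\|^2/t^2$ are positive and locally Lipschitz. Minimality gives
$$\varphi(t)+t\psi(t)\le\varphi(t')+t\psi(t')\qquad(t,t'>0).$$
Consequently, $\psi$ is nonincreasing and $\varphi'=-t\psi'$ almost everywhere. On $\operatorname{argmin}E_t$, we have $\Pi^2=\varphi(t)^\omega\psi(t)$, and
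$$\frac d{dt}\log(\varphi^\omega\psi)=\frac{\psi'}\psi\Big(1-\frac\omega{t\,a(y(t))}\Big)\quad\text{a.e.}\tag{12}$$

The continuous function $t\,a(y(t))$ lies between $t$ and $k^2t$. The roots of $t\,a(y(t))=\omega$ therefore form a nonempty compact set.

Suppose that $t_0$ is not a root. Move to the first root $t_1$ on its right if $t_0a(y(t_0))<\omega$, and to the first root on its left otherwise. By (12), the product does not decrease during this move. It stays constant only if $\psi$, and hence $\varphi$, stays constant. In that case the minimizers of $E_{t_0}$ also minimize $E_{t_1}$ and are rest points. Part 2 follows. □

**Theorem 2.** *The residuals $v$ and $r$ are constant on $Z$ for all data if and only if*
$$(k+1/k)^2\le4(2+\omega)(2+1/\omega).\tag{13}$$
*Whenever they are constant, $Z$ is closed and convex and equals $\operatorname{argmax}_{\mathcal L}\Pi$. In particular, this holds for all $\rho$ and $\delta$ if $k\le3+2\sqrt2$.*

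**Proof.** Let $p_1,p_2\in Z$, and write $u_i=u(p_i)=z_i\nu_i$ with $z_i>0$ and $\|\nu_i\|=1$. Since $v(p_i)=-\omega A^*u_i$, the inequality $\sigma\ge0$ of Lemma 4, used in both orders, gives
$$z_1(sa_1+\omega m)\ge(1+\omega)a_2z_2,\qquad z_2(sa_2+\omega m)\ge(1+\omega)a_1z_1.\tag{14}$$
Multiplying these inequalities yields $\Theta(\omega)\le0$. On the other hand, (3) gives $\Theta(\omega)=WR$, where
$$R=(1+2\omega)m^2-\omega\Sigma sm+\omega(2+\omega)\Delta s^2+(1+\omega)^2\Delta W.$$

Assume (13). Since $\Sigma^2/\Delta\le(k+1/k)^2$, the first three terms of $R$ form a nonnegative quadratic form in $(m,s)$. Hence $\Theta(\omega)\ge(1+\omega)^2\Delta W^2$, and so $W=0$. Now (14) forces $\nu_1=\nu_2$ and $z_1=z_2$. Thus the residuals agree.

Whenever the residuals are constant on $Z$, (11) shows that $Z$ is a single set $\operatorname{argmin}E_t$, which is closed and convex. The function $\Pi$ is constant there, so Theorem 1 gives $Z=\operatorname{argmax}_{\mathcal L}\Pi$. The right side of (13) is always at least $36$, which gives the last assertion.

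Conversely, suppose that (13) fails, and take $A=\operatorname{diag}(1,k)$ on $\mathbb R^2$. Regard $R$ as a continuous function of $(\nu_1,\nu_2)$, with $\lambda_1=1$ and $\lambda_2=k^2$. If $\nu_1=\nu_2$ and $a(\nu_1)=a$, then
$$R=(1+\omega)(a^2+\omega k^2)-\omega(a-1)(k^2-a).$$
This quadratic in $a$ has positive discriminant and a vertex at a positive value of $a$. It is therefore negative at some $a>0$, and its form shows that $a\in(1,k^2)$.

Starting from a corresponding vector in the first quadrant, rotate $\nu_1$ to $(1,0)$ and $\nu_2$ to $(0,1)$. At the end, $R>0$. At some intermediate position, we thus have $R=0$, $W>0$ and $s,m>0$.

For this pair, choose $z_1,z_2>0$ giving equality in both parts of (14), and put $u_i=z_i\nu_i$. Then $(N+\omega M)u_1-(N+\omega M)u_2$ is orthogonal to both $\nu_i$. Hence the two vectors $(N+\omega M)u_i$ have a common value $z\ne0$. For $Q=\{0\}$ and $D=\{A^{-1}z\}$, the points $A^{-1}Nu_1$ and $A^{-1}Nu_2$ are rest points with different residuals. □

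**Theorem 3.** *Assume $(A_1)$–$(A_3)$ and $(C_1)$–$(C_3)$. Put $\gamma=1-\liminf\beta_n$, and suppose that $(\gamma\delta,\gamma c)$ is admissible. Then $Z=\operatorname{argmax}_{\mathcal L}\Pi$ is closed and convex. For all $q_0,q_1\in H_1$, the sequence (2) converges strongly to the unique $x^*\in Z$ satisfying*
$$\langle g(x^*)-x^*,z-x^*\rangle\le0\qquad(z\in Z).\tag{15}$$
*For fixed $k,\delta,\gamma$, the admissibility hypothesis holds for all sufficiently small $\rho$.*

**Proof.** The last assertion holds because $\eta$ and $\Lambda$ tend to zero with $\rho$.

By openness, there are $\gamma'>\gamma$ and $\delta'<\delta$ such that $(\gamma'\delta,\gamma'c)$ and $(\gamma\delta',\gamma c)$ are admissible. Apply Lemma 5 to these two pairs and combine it with Lemma 4. For $p\in Z$ and $x\in H_1$, we obtain
$$2\langle F(x),x-p\rangle\ge\gamma'\|F(x)\|^2,\tag{16}$$
$$\langle F(x),x-p\rangle\ge(\delta-\delta')\|v(x)-v(p)\|^2.\tag{17}$$

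By (17), $v$ is constant on $Z$. So are $u$ and $r$, since $A^*$ is injective. Theorem 2 now identifies $Z$. The contraction $P_Zg$ has a unique fixed point, which is the solution $x^*$ of (15).

We next show that $F$ is demiclosed at zero. Suppose that $x_j\rightharpoonup x$ and $F(x_j)\to0$. By (17), $v(x_j)\to v(x^*)$. Therefore $A^*u(x_j)\to A^*u(x^*)$. Since $M\ge I$, we get $u(x_j)\to u(x^*)$ and $r(x_j)\to r(x^*)$. Lemma 1 gives $v(x)=v(x^*)$ and $r(x)=r(x^*)$, so $x\in Z$.

The rest is the usual viscosity argument, as in [6,7]. Set $\theta_n=\gamma_n/(1-\alpha_n)$ and $z_n=w_n-\theta_nF(w_n)$, so that
$$q_{n+1}=\alpha_ng(q_n)+(1-\alpha_n)z_n.$$
We have $\liminf\theta_n>0$ and $\limsup\theta_n=\gamma<\gamma'$. By (16), there is $\varepsilon>0$ such that, for all large $n$,
$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-\varepsilon\|F(w_n)\|^2.$$
Put $\Gamma_n=(1-\kappa)\alpha_n$. Since $\|w_n-q_n\|\le\epsilon_n$,
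$$\|q_{n+1}-x^*\|\le(1-\Gamma_n)\|q_n-x^*\|+\alpha_n\|g(x^*)-x^*\|+\epsilon_n.$$
Together with $(C_3)$, this shows that $\{q_n\}$ is bounded.

Let $s_n=\|q_n-x^*\|^2$, and choose $L$ with $\|w_n-x^*\|^2\le s_n+L\epsilon_n$. For large $n$,
$$\begin{aligned}s_{n+1}&\le\|\alpha_n(g(q_n)-g(x^*))+(1-\alpha_n)(z_n-x^*)\|^2+2\alpha_n\langle g(x^*)-x^*,q_{n+1}-x^*\rangle\\&\le(1-\Gamma_n)s_n+\Gamma_nb_n-\Psi_n,\end{aligned}$$
where
$$b_n=\frac{L\epsilon_n/\alpha_n+2\langle g(x^*)-x^*,q_{n+1}-x^*\rangle}{1-\kappa},\qquad\Psi_n=(1-\alpha_n)\varepsilon\|F(w_n)\|^2.$$

If $\Psi_{n_j}\to0$, then $F(w_{n_j})\to0$ and $q_{n_j+1}-w_{n_j}\to0$. Every weak cluster point of $\{q_{n_j+1}\}$ then lies in $Z$, and (15) gives $\limsup b_{n_j}\le0$. Lemma 2, with $\Phi_n=\Gamma_nb_n$, yields $s_n\to0$. □

There are two different mechanisms of divergence. The first is overshooting. The second persists however strongly the method is damped by $\beta_n$.

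**Theorem 4.** *Let $\mu=0$, and assume $(C_1)$ and $(C_2)$. Suppose that one of the following holds:*

- *(i) $\beta_n\to1-\gamma$ and $\gamma(\delta+ck^2)>2$;*
- *(ii) $(k+1/k)^2>16+8/\omega$.*

*Then there are data in $\mathbb R^2$ with exactly one rest point $p$ such that, for $g\equiv p$, the sequence (2) fails to converge for almost every $q_1$.*

**Proof.** In both cases $k>1$, since $\delta+c<2$. Take $A=\operatorname{diag}(1,k)$, $Q=\{0\}$ and $B=A^*A$. For $x\ne0$, put $a=a(Ax)$ and $G(x)=A^*u(x)=Bx/a$. The number $a$ takes every value in $[1,k^2]$.

With $\xi=Bx/\|Bx\|$ and $K=B/a$, differentiation gives $G'(x)=K+2\xi\xi^{\mathsf T}(I-K)$. In the basis $(\xi,\xi^\perp)$,
$$G'(x)=\begin{pmatrix}2-K_{11}&-K_{12}\\K_{12}&K_{22}\end{pmatrix},\qquad K_{11}+K_{22}=\frac{1+k^2}a,\qquad K_{22}=\det K=\frac{k^2}{a^2}.\tag{18}$$
The formula for $K_{22}$ follows from $\langle B^{-1}\xi,\xi\rangle=1/a$. Hence
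$$\operatorname{tr}G'=2-\frac{1+k^2}a+\frac{2k^2}{a^2},\qquad\det G'=\frac{k^2}{a^2}.\tag{19}$$

The iteration is $q_{n+1}=T_nq_n$, where $T_nx=\alpha_np+(1-\alpha_n)x-\gamma_nF(x)$. In both constructions below, $D$ is affine, so $T_n$ is real analytic on $\mathbb R^2\setminus\{0\}$. If its Jacobian determinant is not identically zero, then $T_n$ is a local diffeomorphism outside a null set, and preimages of null sets are null. It thus suffices to check this determinant and to show that every convergent orbit meets a fixed null set. A similar argument appears in [14].

In case (i), take $D=\{(1,0)\}$. The second component of $F(x)$ is $(\delta+ck^2/a)x_2$, so the only rest point is $p=(\delta/(\delta+c),0)$. At step $n$, the second coordinate is multiplied by
$$1-\alpha_n-\gamma_n\big(\delta+ck^2/a(Aq_n)\big).$$
If $q_n\to p$, this factor tends to $1-\gamma(\delta+ck^2)<-1$. A convergent orbit must therefore meet the line $x_2=0$.

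Moreover, $T_n'=bI-b'G'$, where $b=1-\alpha_n-\gamma_n\delta$ and $b'=\gamma_nc$ are not both zero. By (19), $\det T_n'$ is a nonzero polynomial in $1/a$. This settles case (i).

In case (ii), choose $p$ with $a=4k^2/(1+k^2)\in(1,k^2)$, and fix the corresponding $\xi$. Let $D$ be the line through $p+\omega G(p)$ orthogonal to $\xi$. It does not contain $0$. At a rest point, $G(x)$ must be parallel to $\xi$, so $x=tp$. Since
$$F(tp)=(t-1)\big(\delta\langle p,\xi\rangle+c\|G(p)\|\big)\xi,$$
the only rest point is $p$. For $F'(p)=\delta\xi\xi^{\mathsf T}+cG'(p)$, (18) and (19) give
$$\operatorname{tr}F'(p)=\delta+2c-\tfrac c8(k+1/k)^2<0,\qquad\det F'(p)=c(c+\delta)k^2/a^2>0.$$

Both eigenvalues thus have negative real part. In particular, $T_n'(p)$ is invertible. By Lyapunov's matrix theorem, there are an inner product $\langle\cdot,\cdot\rangle_*$ and $\varepsilon>0$ such that $\langle F(x),x-p\rangle_*\le-\varepsilon\|x-p\|_*^2$ near $p$. There,
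$$\|T_nx-p\|_*\ge(1-\alpha_n+\varepsilon\gamma_n)\|x-p\|_*.$$
The factor exceeds $1$ for large $n$. A convergent orbit must therefore reach $p$ in finitely many steps. □

**Corollary 1.** *Assume $(C_1)$–$(C_3)$ and $\beta_n\to1-\gamma$. Suppose that $\gamma\delta\ge2/3$ or that $\omega(k^2-3)\le2$. Put*
$$\rho^*=\frac{2(2-\gamma\delta)}{\gamma(1-\delta)k^2}.$$
*If $\rho<\rho^*$, then (2) converges strongly to a maximizer of $\Pi$ over $\mathcal L$ for all data and initial points. If $\rho>\rho^*$, then for some planar data, with $\mu=0$ and constant $g$, it fails to converge from almost every initial point.*

**Proof.** The second assertion is Theorem 4(i). For the first, let $\eta$ and $\Lambda$ belong to the pair $(\gamma\delta,\gamma c)$. The condition $\rho<\rho^*$ says that $\eta k^2<1$.

If $\gamma\delta\ge2/3$, then $\gamma ck^2<2-\gamma\delta\le2\gamma\delta$. In either case, therefore, $\omega(k^2-3)\le2$, which is equivalent to $\Lambda(k^2-1)\le2$. Hence
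$$\Lambda(k-1/k)^2\le2(1-k^{-2})<2(1-\eta),$$
and Theorem 3 applies. □

**Remark 1.** Theorem 3 does not follow from the theory of nonexpansive mappings. In (18), the choice $a=2k^2/(1+k^2)$ gives $K_{11}=(k+1/k)^2/4$. This exceeds $2$ when $k>1+\sqrt2$, so $G$ is not monotone near such a point. If $D$ is a small ball around that point, then $F=cG$ on $D$, and $I-\gamma F$ is not nonexpansive for any $\rho,\gamma>0$.

## 4. Numerical Examples

All numbers in this section come from closed formulas; no simulation is used.

**Example 1.** Take $\delta=1/2$ and $\rho=2$, so that $\omega=1$ and (13) becomes $k\le3+2\sqrt2$. Let
$$A=\operatorname{diag}(1,7),\qquad Q=\{0\},\qquad D=\{(1,1/\sqrt7)\}.$$
A rest point has the form
$$x=\Big(\frac a{1+a},\ \frac a{\sqrt7\,(49+a)}\Big),\qquad a=a(Ax).$$
The last equation reduces to $(a-7)(a^2-22a+49)=0$, so there are three rest points. The two with $a=11\pm6\sqrt2$ have $\Pi=1/3$ and maximize $\Pi$ over $\mathcal L$. The third has $\Pi=\sqrt7/8<1/3$. Thus, when (13) fails, a rest point need not maximize the product.

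**Example 2.** The three experiments in [7] use $\beta_n=1/2$ and the pairs $(\delta,\rho)$ in Table 1; in the first, $\rho$ is the limit of their sequence $\rho_n$. The table shows what Theorems 2–4 give for these parameters under $(A_1)$–$(A_3)$. Each bound is rounded in the safe direction.

**Table 1.** Ranges of the condition number for $\gamma=1/2$.

| $\delta$ | $\rho$ | $\omega$ | Convergence for all data | Divergence for some data | Unique residuals |
|---|---|---|---|---|---|
| 0.5 | 3 | 1.5 | $k\le2.154$ | $k\ge2.161$ | $k\le5.941$ |
| 0.2 | 2 | 4 | $k\le2.098$ | $k\ge2.180$ | $k\le7.209$ |
| 0.5 | 1 | 0.5 | $k\le3.236$ | $k\ge3.742$ | $k\le6.162$ |

In each row, the method can diverge well before the residuals cease to be unique.

**Example 3.** We show that a third set $C$ cannot be allowed in Theorem 3. Let $k>1+\sqrt2$, and fix any $\rho$ and $\delta$. Choose a planar point $p$ with $K_{11}>2$, as in Remark 1, and its vectors $\xi,\xi^\perp$. Embed the plane in $\mathbb R^3$, and take
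$$A=\operatorname{diag}(1,k,1),\qquad Q=\mathbb Re_3.$$
Then $G=A^*u$ is the planar map applied to the first two coordinates.

For small $\varepsilon>0$, put $\zeta=\varepsilon\xi^\perp+\sqrt{1-\varepsilon^2}\,e_3$ and $C=p+\operatorname{span}\{\xi,\zeta\}$. Let $\zeta'$ be a unit normal to $C$, and put $\nu=\varepsilon\xi+\sqrt{1-\varepsilon^2}\,\zeta'$. Let $D$ be the plane with normal $\nu$ through $p+\varepsilon^{-1}\omega\|G(p)\|\nu$.

For $w\in C$, we have $P_C(w-F(w))=w-F_C(w)$, where $F_C$ is the component of $F$ tangent to $C$. The $\zeta$-component of $F_C(x)$ vanishes only if $(x_1,x_2)=tp$. The $\xi$-component is then
$$(t-1)\big(\delta\varepsilon^2\langle p,\xi\rangle+c\|G(p)\|\big).$$
Hence $p$ is the only zero of $F_C$ in $C$. In the basis $(\xi,\zeta)$,
$$F_C'(p)=\begin{pmatrix}\delta\varepsilon^2+c(2-K_{11})&-c\varepsilon K_{12}\\c\varepsilon K_{12}&c\varepsilon^2K_{22}\end{pmatrix}.$$
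Its determinant is $c\varepsilon^2(c+\delta\varepsilon^2)k^2/a^2>0$, and its trace is negative for small $\varepsilon$. The proof of Theorem 4(ii) now applies within $C$. With $\mu=0$ and $g\equiv p$, the method fails to converge for almost every $q_1\in C$.

## 5. Conclusions

We studied (2) for two incompatible constraints, with $C=H_1$, $S=P_D$, constant $\rho$ and $\delta$, and assumptions $(A_1)$–$(A_3)$. Its rest points are the positive critical points of a weighted product of the two errors, and (13) is the exact condition for their residuals to be unique for all data. When $(\gamma\delta,\gamma c)$ is admissible, the method converges strongly to a least-squares compromise with the largest product.

On inconsistent problems, the step (1) remains free of $\|A\|$, but the safe range of $\rho$ shrinks like $k^{-2}$. Corollary 1 gives the exact threshold under its stated restrictions. We have not settled the boundary value $\rho=\rho^*$, or the remaining parameters that lie between Theorems 3 and 4.
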